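# Weakly unbiased degrees of belief in many point null hypotheses: minimax regret and a Stein phenomenon for χ² P-values

Claude

*Autonomous unpublished manuscript*

Whether a P-value should be transformed before it is read as a degree of belief has been debated since Jeffreys. For one hypothesis the answer depends on a prior or on some other optimality principle. Here the question is answered for $n$ independent $\chi^2$-tests with $v$ degrees of freedom each, against scale or noncentral alternatives. Degrees of belief are scored by squared error and are required to be weakly unbiased. A single procedure comes within $O(\log n/n)$ of the risk of the best weakly unbiased transformation, at every parameter vector, and this order cannot be improved. Among weakly unbiased procedures the P-values are admissible only if $v=2$. In that case they are admissible for every $n$ against noncentral alternatives, but only for $n\le3$ against scale alternatives. Whenever they are inadmissible in this class, the procedure of optimal order can be chosen to dominate them.

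## 1 Introduction

Let $X_1,\dots,X_n$ be independent, with unknown parameters $\theta=(\theta_1,\dots,\theta_n)\in\Theta^n$, and consider the hypotheses $H_i:\theta_i=\theta_0$. For a fixed integer $v\ge1$, the first two problems of Salomé [19] will be studied:

- **Problem 1:** $\mathcal LX_i=\theta_i\chi^2_v$, with $\Theta=[1,\infty)$ and $\theta_0=1$.
- **Problem 2:** $\mathcal LX_i=\chi^2_{v,\theta_i}$ (noncentral), with $\Theta=[0,\infty)$ and $\theta_0=0$.

For $v=1$, Problem 2 is that of the two-sided normal test. Let $\mu$ denote the $\chi^2_v$ distribution, put $P(x)=\mu[x,\infty)$, and let $P_i=P(X_i)$ be the P-values.

Densities are taken with respect to $\mu$ unless stated otherwise. Thus $\chi^2_{v+2k}$ has density $g_k(x)=(x/2)^k/(v/2)_k$. In both problems the density belonging to $t\in\Theta$ is

$$p_t=\sum_{k\ge0}w_k(t)g_k,\tag{1.1}$$

with negative binomial and Poisson weights respectively. It is positive and nondecreasing. Moreover, $t\chi^2_v$ arises from Problem 2 by giving the noncentrality the distribution $(t-1)\chi^2_v$.

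Following Schaafsma's approach (see [19]) and Hwang et al. [10], a procedure $\alpha=(\alpha_1,\dots,\alpha_n)$ with values in $[0,1]^n$ is regarded as an estimator of the indicators of the hypotheses. Each $\alpha_i$ may depend on all observations. The risk is

$$R_n(\theta,\alpha)=\frac1n\sum_i\mathbb E_\theta\big(\alpha_i-1\{\theta_i=\theta_0\}\big)^2 .$$

The procedure is *weakly unbiased* if $\mathbb E_\theta\alpha_i\le\frac12$ for all $\theta$ and $i$, with equality whenever $\theta_i=\theta_0$. The class of such procedures is denoted by $\mathcal D_w^n$. On this class

$$R_n(\theta,\alpha)=\frac1n\sum_i\mathbb E_\theta\alpha_i^2 .\tag{1.2}$$

This identity underlies the whole paper: the risk can be estimated without ever learning which hypotheses are true.

Let $\Psi$ be the set of functions $\psi$ with $0\le\psi\le1$ and $\int\psi\,d\mu=\frac12$. A procedure is called *monotone* if each $\alpha_i$, as a function of $x_i$ with the other arguments fixed, is a nonincreasing member of $\Psi$. The monotone procedures form a convex subset of $\mathcal D_w^n$. A procedure is *symmetric* if it is equivariant under permutations of the indices.

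The envelope risk and the regret are defined by

$$R^*(f)=\min_{\psi\in\Psi}\int\psi^2f\,d\mu,\qquad f_\theta=\frac1n\sum_ip_{\theta_i},\qquad S_n(\theta,\alpha)=R_n(\theta,\alpha)-R^*(f_\theta).$$

By Lemma 2.1 below, the minimizer for $f_\theta$ is nonincreasing. Hence $R^*(f_\theta)$ is the risk of the best weakly unbiased common transformation of the P-values, chosen with knowledge of $\theta$. For $n=1$ the regret is that of [19].

**Theorem 1.1** *Consider Problem 1 or 2. There are constants $c,C>0$, depending only on $v$, such that the following holds.*

*(i) For every $n\ge2$ there is a symmetric $Q\in\mathcal D_w^n$ with $S_n(\theta,Q)\le C\log n/n$ for all $\theta\in\Theta^n$.*

*(ii) For all large $n$, every $\alpha\in\mathcal D_w^n$ satisfies $\sup_\theta S_n(\theta,\alpha)\ge c\log n/n$.*

*(iii) The vector of P-values is admissible within $\mathcal D_w^n$ in exactly two cases: Problem 2 with $v=2$, and Problem 1 with $v=2$ and $n\le3$.*

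*(iv) In every other case, the procedure $Q$ in (i) can be chosen to have strictly smaller risk than the P-values at every $\theta$.*

No prior, sparsity or bound on the $\theta_i$ is assumed, and the alternatives need not be separated from $\theta_0$. For comparison, the P-values have regret $\frac1{12}$ when all hypotheses are true. Below, $C$ and the constants in $O(\cdot)$ depend only on $v$.

For $n=1$, Salomé [19] proved that the P-value is inadmissible among *all* procedures. The numerical comparisons of [19] were made for $v=2$, a case expected there to be representative. By (iii), it is exceptional as far as admissibility within $\mathcal D_w^n$ is concerned.

Treating many problems together goes back to Robbins [18]. For the estimation of normal means, regret bounds under boundedness or tail conditions are given by Jiang–Zhang [13], Polyanskiy–Wu [17] and Chen–Wu [5]. In multiple testing the usual target is the local false discovery rate of Efron et al. [7]; see also Xiang et al. [22].

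The closest work is that of Wadekar–Soloff [21]. In an i.i.d. two-groups model with arbitrary alternatives, they bound the squared error regret against monotone transformations by $O(n^{-1/2})$ plus the error in estimating the proportion of true hypotheses. Their model and benchmark differ from those used here. The next section shows that a term of the latter kind is unavoidable without a restriction such as weak unbiasedness.

## 2 Posterior probabilities and the envelope risk

For $\psi\in\Psi$ write $S(f,\psi)=\int\psi^2f\,d\mu-R^*(f)$, and put $H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$. The form of the minimizer in the next lemma is that of [19, Theorem 2.3]. Inequality (2.2) plays the role of the regret–Hellinger bounds in [13, 5], and involves no logarithmic loss.

**Lemma 2.1** *Let $\mu$ be any probability measure, and let $f,g$ be positive probability densities with respect to $\mu$. Put $\psi_f=(c_f/f)\wedge1$, where $c_f$ is chosen such that $\psi_f\in\Psi$. Then $\psi_f$ attains $R^*(f)$, and*

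$$S(f,\psi)\ge\int(\psi-\psi_f)^2f\,d\mu\quad(\psi\in\Psi),\tag{2.1}$$

$$S(f,\psi_g)\le8H^2(f,g).\tag{2.2}$$

*If $f\ge\frac12$, then $c_f=(2\int f^{-1}d\mu)^{-1}\le\frac12$, $\psi_f=c_f/f$ and $R^*(f)=c_f/2$.*

**Proof.** The constant $c_f$ exists by continuity. Since $\psi_ff=c_f-(c_f-f)_+$ and $\int(\psi-\psi_f)d\mu=0$,

$$\int(\psi^2-\psi_f^2)f\,d\mu=\int(\psi-\psi_f)^2f\,d\mu+2\int(\psi_f-\psi)(c_f-f)_+\,d\mu .$$

The last integral is nonnegative, because $\psi_f=1$ where $f<c_f$. This proves optimality and (2.1).

Put $\Sigma=S(f,\psi_g)+S(g,\psi_f)$. By (2.1), $\Sigma\ge\int(\psi_g-\psi_f)^2(f+g)d\mu$. The Cauchy–Schwarz inequality now gives

$$\Sigma=\int(\psi_g^2-\psi_f^2)(f-g)\,d\mu\le2\int|\psi_g-\psi_f|(\sqrt f+\sqrt g)\,|\sqrt f-\sqrt g|\,d\mu\le2\sqrt{2\Sigma}\,H(f,g),$$

which implies (2.2). The last assertion follows from $\int f^{-1}d\mu\ge1$. ∎

The following truncation will be used twice. If $\mu[L,\infty)\le\eta$ and $\psi\in\Psi$, then $\psi'=(1-s)\psi1_{[0,L)}+s$ belongs to $\Psi$ for some $s\le2\eta$ in $[0,\frac12]$. This function is constant on $[L,\infty)$, and by convexity

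$$\psi'^2\le\psi^21_{[0,L)}+2\eta.\tag{2.3}$$

For a probability measure $\nu$ on $\Theta$, put $f_\nu=\int p_t\,\nu(dt)$. Using $\psi_{f_\nu}$ as a competitor shows that

$$\int R^*(f_\theta)\,\nu^n(d\theta)\le R^*(f_\nu).\tag{2.4}$$

The next result explains why $R^*$ is the appropriate benchmark.

**Proposition 2.2** *(a) For every $n$ and every procedure, the maximum regret against the best unrestricted common transformation is at least $\frac14$.*

*(b) If $\nu\{\theta_0\}\ge\frac12$, there are priors $\nu_s$, converging weakly to $\nu$ as $s\downarrow0$, such that the minimum Bayes risk under $\nu_s^n$ over all procedures tends to $R^*(f_\nu)$.*

**Proof.** (a) At $(\theta_0,\dots,\theta_0)$ and at $(t,\dots,t)$, $t>\theta_0$, a constant transformation has risk zero. As $t\downarrow\theta_0$, the sum of the two risks of $\alpha$ tends to $n^{-1}\sum_i\int[(1-\alpha_i)^2+\alpha_i^2]\,d\mu^n\ge\frac12$.

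(b) Here $f=f_\nu\ge\frac12$, so $c_f\le\frac12$. Obtain $\nu_s$ by leaving mass $c_f$ at $\theta_0$ and moving the rest of that atom to $\theta_0+s$. The posterior probability of $H_i$ is $c_f/f_{\nu_s}(X_i)$. Its Bayes risk is $c_f-c_f^2\int f_{\nu_s}^{-1}d\mu$, which tends to $c_f/2$ by bounded convergence. ∎

By Theorem 1.1(i) and (2.4), the Bayes risk of $Q$ under any $\nu^n$ is at most $R^*(f_\nu)+C\log n/n$. This bound is weakly continuous in $\nu$, by Scheffé's theorem. Thus, near any prior giving probability at least $\frac12$ to the hypothesis, $Q$ is locally minimax among all procedures up to $C\log n/n$.

## 3 Asymptotically optimal procedures

By (2.2), a good estimate of $f_\theta$ yields a good transformation. For i.i.d. samples of size $m$, the rate $d/m$ for mixtures of $d$ arbitrary densities is due to Compton et al. [6]. A version for non-identically distributed observations is needed here. Its proof combines a stability argument, as in Koren–Levy [15], with a logarithmic barrier and leverages, as in Jézéquel et al. [12].

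**Lemma 3.1** *Let $\ell_0\equiv1,\ell_1,\dots,\ell_{d-1}$ be bounded probability densities with respect to a probability measure. Let $Y_1,\dots,Y_m$ be independent, with densities in the convex hull of the $\ell_k$, and let $\bar q$ be the average of these densities. Let $\hat f=\sum_kw_k\ell_k$, where the probability vector $w$ maximizes*

$$\sum_{j=1}^m\log\sum_kw_k\ell_k(Y_j)+4\sum_k\log w_k .$$

*Then $\mathbb EH^2(\bar q,\hat f)\le14d/m$.*

**Proof.** The maximizer is unique and interior, and it satisfies

$$\sum_j\frac{\ell_k(Y_j)}{\hat f(Y_j)}+\frac4{w_k}=m+4d\quad\text{for all }k.\tag{3.1}$$

Averaging over $k$ with the weights of $\bar q$, and using $\log z\le z-1$, gives

$$\sum_j\log\frac{\bar q(Y_j)}{\hat f(Y_j)}\le4d.\tag{3.2}$$

Fix $i$, replace $Y_i$ by an independent copy $Y_i'$, and denote the new solution by $w',\hat f'$. Put

$$\rho_k=w_k'/w_k,\qquad r_j=\hat f'(Y_j)/\hat f(Y_j),\qquad r'=\hat f(Y_i')/\hat f'(Y_i').$$

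Multiply (3.1) by $w'_k-w_k$ and its primed version by $w_k-w_k'$. Summing both over $k$ and adding yields

$$E:=\sum_{j\ne i}\frac{(r_j-1)^2}{r_j}+4\sum_k\frac{(\rho_k-1)^2}{\rho_k}=(1-r_i)+(1-r').$$

In particular $E\le2$, so all $\rho_k$ lie in $[\frac12,2]$. Each $r_j$ is a weighted average of the $\rho_k$. Hence $r_j\in[\frac12,2]$ and $(1-r_i)^2\le\max_k(\rho_k-1)^2\le E/2$.

Let $a_j$ be the vector $(\ell_k(Y_j)/\hat f(Y_j))_k$. Put $M=\sum_ja_ja_j^\top+4\,\mathrm{diag}(w_k^{-2})$ and $h_j=a_j^\top M^{-1}a_j$, so that $\sum_jh_j\le d$. The bounds just obtained give

$$(w'-w)^\top M(w'-w)=\sum_j(r_j-1)^2+4\sum_k(\rho_k-1)^2\le\tfrac52E .$$

By Cauchy–Schwarz, $(1-r_i)^2\le\frac52h_iE$. Symmetrically, $(1-r')^2\le\frac52h_i'E$. Therefore $E^2\le5(h_i+h_i')E$, and so $\mathbb EE\le10\,\mathbb Eh_i$.

For $r\ge\frac12$ one has $-\log r\le(1-r)+(1-r)^2$. By exchangeability, $\mathbb E(1-r_i)=\mathbb EE/2$. Hence $-\mathbb E\log r_i\le10\,\mathbb Eh_i$.

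Finally, $\hat f'$ is independent of $Y_i$ and has the distribution of $\hat f$. Summing over $i$ and using (3.2), one finds

$$m\,\mathbb E\int\bar q\log(\bar q/\hat f)\le4d+10d .$$

The Kullback–Leibler divergence dominates $H^2$. ∎

For $n\ge2$ put $L=2v+4\log n$ and $d=1+\lceil(L/2+2\log n)/\log2\rceil$. Chernoff's bound gives

$$\mu[L,\infty)\le2^{v/2}e^{-L/4}\le n^{-1},\qquad\Pr(\chi^2_{v+2k}<L)\le e^{L/2}2^{-k}\le n^{-2}\quad(k\ge d-1).\tag{3.3}$$

Let $\bar\mu$ be the distribution of $\chi^2_v\wedge L$, and let $\ell_k$ be the density of $\chi^2_{v+2k}\wedge L$ with respect to $\bar\mu$. On $(0,L]$ these densities are positive, bounded and nondecreasing.

For a set $A$ of indices, compute $\hat f$ from the observations $Y_j=X_j\wedge L$, $j\in A$. Define

$$\psi_A(x)=\frac{\hat c}{\hat f(x\wedge L)}\wedge1,$$

with $\hat c$ such that $\psi_A\in\Psi$. This function is nonincreasing. For a nonempty set $N$, let $f_N$ be the average of the $p_{\theta_j}$, $j\in N$.

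**Lemma 3.2** *Let $A$ contain each index independently with probability $\frac13$, and let $N$ be its complement. Put $Z=|N|\,S(f_N,\psi_A)$, with $Z=0$ if $N$ is empty. Then $\mathbb EZ\le C\log n$ for all $\theta$.*

**Proof.** Put $q_j=\sum_kw_k(\theta_j)\ell_{k\wedge(d-1)}$. By (3.3), the distribution of $Y_j$ is within $n^{-2}$ of $q_j\bar\mu$ in total variation. Let $q_A,q_N,q$ be the averages of the $q_j$ over $A$, over $N$ and over all indices. Let bars refer to $\bar\mu$.

By (2.3), $\bar R^*(q_N)\le R^*(f_N)+2n^{-1}+n^{-2}$. Consequently

$$Z\le|N|\,\bar S(q_N,\psi_{\hat f})+4 .$$

The first term lies in $[0,n]$. Its expectation therefore changes by at most $1$ if the $Y_j$ are given the densities $q_j$, which will now be assumed.

Condition on $|A|=m$, where $1\le m<n$. Let $\omega_k$ and $\omega_{A,k}$ be the mixing weights of $q$ and $q_A$. Since $A$ is a simple random sample, $\omega_{A,k}$ has mean $\omega_k$ and variance at most $\omega_k/m$. Thus

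$$\mathbb EH^2(q_A,q)\le\sum_{k:\,\omega_k>0}\mathbb E(\omega_{A,k}-\omega_k)^2/\omega_k\le d/m .$$

Likewise $\mathbb EH^2(q_N,q)\le d/(n-m)$. Now (2.2), the triangle inequality and Lemma 3.1 give

$$\mathbb E\,\bar S(q_N,\psi_{\hat f})\le24\Big(\frac d{n-m}+\frac{15d}m\Big).$$

Multiply by $n-m$ and average over $m$. Since $\mathbb E[\,n/|A|\,;A\ne\emptyset]\le6$ and $n\Pr(A=\emptyset)\le1$, the result is $O(d)=O(\log n)$. ∎

**Proof of Theorem 1.1(i).** Assign the indices independently and uniformly to three groups. For each of the three cyclic orderings $(A,V,B)$ of the groups, put $\alpha_i=\psi_A(X_i)$ for $i\in B$. The group $V$ will be needed in Section 4.

Given $A$, each index of $N$ belongs to $B$ with probability $\frac12$. Hence

$$3\,\mathbb E\sum_{i\in B}\psi_A(X_i)^2\le\frac32\,\mathbb E\Big[\sum_{i\in N}\int\psi_{f_\theta}^2p_{\theta_i}d\mu+Z\Big]=nR^*(f_\theta)+\frac32\mathbb EZ.\tag{3.4}$$

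For every assignment the procedure is monotone. Its average $Q$ over all assignments is monotone, symmetric and nonrandomized. By Jensen's inequality, averaging does not increase the risk. Lemma 3.2 completes the proof. ∎

The lower bound uses the method of Assouad [1]; compare [14, 17] for its application to normal mixtures. The difficult configurations turn out to be those in which nearly all hypotheses are true.

**Proof of Theorem 1.1(ii).** Consider Problem 1, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Put $D=\lfloor(\log n)/40\rfloor$, $s_j=j/(4D)$ and $F_j=p_{1+s_j}$ for $0\le j\le D$. Direct integration gives

$$\langle F_j,F_l\rangle=(1-s_js_l)^{-v/2},\qquad\int F_j^4d\mu\le5^{v/2}.$$

For $F=\sum_jc_jF_j$ and $m_k=\sum_jc_js_j^k$, it follows that

$$\|F\|^2=\sum_k\frac{(v/2)_k}{k!}m_k^2\ge\sum_k2^{-k}m_k^2 .$$

The number $c_j$ is the combination of $m_0,\dots,m_D$ whose coefficients are those of the $j$th Lagrange polynomial for the nodes $s_0,\dots,s_D$. The absolute values of these coefficients sum to at most $2^D(4D)^D/(j!(D-j)!)\le(16e)^D$. Hence

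$$|c_j|\le(32e)^D\|F\|\le n^{1/8}\|F\| .$$

The span of $F_1-1,\dots,F_D-1$ therefore has an orthonormal basis $\varphi_k=\sum_jc_{kj}(F_j-1)$, $1\le k\le D$, with $|c_{kj}|\le n^{1/8}$.

Put $\rho=1/(4\sqrt n)$. For $u\in\{-\rho,\rho\}^D$, let $\nu_u$ give mass $n^{-1/3}+\sum_ku_kc_{kj}$ to $1+s_j$, $1\le j\le D$, and the remaining mass to $\theta_0$. For large $n$ the former masses lie in $[0,2n^{-1/3}]$ and sum to at most $\frac12$. The marginal density is

$$f_u=f^\circ+\sum_ku_k\varphi_k\ge\tfrac12,$$

where $f^\circ$ does not depend on $u$. The $L^4$ norm of $f_u-1$ is $O(Dn^{-1/3})$. The identity $1/f=2-f+(f-1)^2/f$ and Lemma 2.1 now show that $c_{f_u}=\frac12+O(D^2n^{-2/3})$, and that

$$\|\psi_{f_u}-(1-f_u/2)\|^2=O(D^4n^{-4/3})=o(1/n).\tag{3.5}$$

Let $\alpha\in\mathcal D_w^n$, and draw $\theta$ from $\nu_u^n$. Regard $\alpha_i$ as a random function $\hat\psi$ of its $i$th argument, determined by the other observations. Weak unbiasedness gives $\mathbb E\int\hat\psi\,d\mu=\frac12$. As $\psi_{f_u}f_u$ is constant,

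$$\mathbb E\alpha_i^2-R^*(f_u)=\mathbb E\int(\hat\psi-\psi_{f_u})^2f_u\,d\mu .$$

Put $\hat u_k=\langle2-2\hat\psi-f^\circ,\varphi_k\rangle$. By (3.5) and Bessel's inequality, the right-hand side is at least

$$\tfrac1{16}\sum_k\mathbb E(\hat u_k-u_k)^2-o(1/n).$$

If $u,u'$ differ in one coordinate, then $\int(f_u-f_{u'})^2/f_{u'}\,d\mu\le8\rho^2$. By Pinsker's inequality, the corresponding distributions of the other $n-1$ observations are within $\frac12$ in total variation. For uniformly distributed $u$, the sign of $u_k$ is therefore missed with probability at least $\frac14$, so $\mathbb E(\hat u_k-u_k)^2\ge\rho^2/4$. Averaging over $i$ and $u$, and using (2.4), gives

$$\sup_\theta S_n(\theta,\alpha)\ge\frac D{1024\,n}-o(1/n).$$

Every $f_u$ is also a marginal density in Problem 2, so the same argument applies there. ∎

Symmetric procedures need not be common transformations. The next result, of the type studied in [9, 8, 16], shows that they gain nothing asymptotically. Together with Theorem 1.1(i), it says that $Q$ is asymptotically uniformly best among all symmetric weakly unbiased procedures.

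**Theorem 3.3** *In Problems 1 and 2, with $v$ fixed, there is a sequence $\varepsilon_n\to0$ such that $S_n(\theta,\alpha)\ge-\varepsilon_n$ for all $\theta\in\Theta^n$ and all symmetric $\alpha\in\mathcal D_w^n$.*

**Proof.** Fix $\eta>0$. Choose $K$ with $\mu[K,\infty)\le\eta$, and $T$ such that $\int_0^Kp_t\,d\mu\le\eta$ for $t>T$. Let $I=\{i:\theta_i\le T\}$. Let $\psi_i(x)$ be the expectation of $\alpha_i$ with its $i$th argument fixed at $x$. Then $\psi_i\in\Psi$ and $\mathbb E\alpha_i^2\ge\int\psi_i^2p_{\theta_i}d\mu$.

Suppose that $|I|\ge\eta n$, and take distinct $i,j\in I$. By symmetry, $|\psi_i-\psi_j|$ is bounded by the total variation distance between the unordered samples $\{X_l:l\ne i\}$ and $\{X_l:l\ne j\}$.

For $t\le T$ one has $p_t\ge\kappa:=w_0(T)>0$. Each $X_l$, $l\in I\setminus\{i,j\}$, can thus be generated as a draw from $\mu$ with probability $\kappa$, and from a residual distribution otherwise. Condition on the number $r$ of these draws from $\mu$, and on the other observations common to the two samples.

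An unordered sample of $r$ draws from $\mu$ and one from $p_t$ has density $(r+1)^{-1}\sum_{l=0}^rp_t(z_l)$ relative to $r+1$ draws from $\mu$. This density tends to $1$ in $L^1$ as $r\to\infty$. The convergence is uniform in $t\le T$, because $\{p_t:t\le T\}$ is compact in $L^1(\mu)$. Since $r$ is binomial with parameters $|I|-2$ and $\kappa$, it follows that $|\psi_i-\psi_j|\le\eta$ for all $n\ge n_0(\eta)$.

Take $\psi=\psi_j$ for some $j\in I$ if $|I|\ge\eta n$, and $\psi\equiv\frac12$ otherwise. In either case (2.3) gives

$$R^*(f_\theta)\le2\eta+\frac1n\sum_i\int_0^K\psi^2p_{\theta_i}d\mu\le R_n(\theta,\alpha)+5\eta .\qquad∎$$

## 4 The P-values in the χ²-problems

The next three results together prove Theorem 1.1(iii).

**The case $v\ne2$** Here an improvement is possible for a single hypothesis.

**Lemma 4.1** *If $v\ne2$, there are a nonincreasing $\psi^\circ\in\Psi$ and an $\varepsilon>0$ such that, in both problems,*

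$$\int(\psi^\circ)^2p_t\,d\mu\le(1-\varepsilon)\int P^2p_t\,d\mu\quad\text{for all }t\in\Theta .$$

**Proof.** By (1.1) it suffices to treat the $g_k$. Let $a_k$ be the probability density proportional to $P^2g_k$. It will first be shown that $2P$ is not in the closed convex hull of the $a_k$ in $L^1(\mu)$.

Otherwise, take an approximating sequence of mixtures, and a subsequence along which every weight converges. Since $\int_0^Ka_k\,d\mu\to0$ as $k\to\infty$ for each $K$, one obtains $2P=\sum_k\lambda_ka_k$ almost everywhere, with $\lambda_k\ge0$. Then $1/P$ is given on $(0,\infty)$ by a convergent power series. It therefore extends to an entire function $G$, with $G(0)=1$.

If $v$ is odd, this is impossible, because $-P'=G'/G^2$ is proportional to $x^{v/2-1}e^{-x/2}$. If $v\ge4$ is even, then $P$ is $e^{-x/2}$ times a nonconstant polynomial. It has a complex zero, contradicting $GP\equiv1$.

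By the Hahn–Banach theorem, there are a function $u$ with $|u|\le1$ and a $\delta>0$ such that

$$\int Pu\,d\mu=0,\qquad\int ua_k\,d\mu\le-\delta\quad\text{for all }k .$$

For $0<s\le\frac14$ put $\psi_1=(P(1+su))\wedge1$. Since $P$ is uniformly distributed under $\mu$,

$$\tfrac12-s^2\le\int\psi_1d\mu\le\tfrac12,\qquad\int P(1-\psi_1)d\mu\ge\tfrac1{12}.$$

Thus $\psi_2=\psi_1+\lambda P(1-\psi_1)$ belongs to $\Psi$ for some $\lambda\in[0,12s^2]$. As $\psi_2\le P(1+su+12s^2)$,

$$\int\psi_2^2g_k\,d\mu\le(1-2\delta s+O(s^2))\int P^2g_k\,d\mu,$$

uniformly in $k$. Fix a sufficiently small $s$, and let $\psi^\circ$ be the nonincreasing rearrangement of $\psi_2$ with respect to $\mu$. Rearrangement does not increase the left-hand side, because $g_k$ is nondecreasing. ∎

**Problem 1, $v=2$** Put $\xi_i=1/\theta_i\in(0,1]$ and $y_i=X_i/2=-\log P_i$. Then $y_i$ is exponential with rate $\xi_i$, and $P_i$ has a $\mathrm{Beta}(\xi_i,1)$ distribution. This is the model used by Sellke et al. [20] to calibrate P-values. It exhibits a counterpart of the phenomenon of James–Stein [11]; compare Berger [2] for the estimation of gamma scale parameters.

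**Theorem 4.2** *In Problem 1 with $v=2$, the P-values are admissible within $\mathcal D_w^n$ if $n\le3$. If $n\ge4$, the monotone procedure*

$$\beta_i=P_i+\frac{P_i(2-3P_i)}{8(1+T_i)},\qquad T_i=-\sum_{j\ne i}\log P_j,\tag{4.1}$$

*satisfies, for all $\theta$,*

$$\sum_i\mathbb E(P_i^2-\beta_i^2)\ge\frac1{768}\sum_i\xi_i^2\,\mathbb E\frac1{1+T_i}.\tag{4.2}$$

**Proof.** For $0\le\lambda\le\frac18$, the function $p+\lambda p(2-3p)$ increases on $[0,1]$ from $0$ to $1-\lambda$ and has integral $\frac12$. Hence $\beta$ is monotone. Furthermore,

$$\mathbb EP_i^2(2-3P_i)=\frac{-\xi_i^2}{(\xi_i+2)(\xi_i+3)}\le-\frac{\xi_i^2}{12},\qquad\mathbb EP_i^2(2-3P_i)^2\le\xi_i\int_0^1p(2-3p)^2dp=\frac{\xi_i}4 .$$

Since $P_i$ and $T_i$ are independent, the left-hand side of (4.2) is at least $I_1/48-I_2/256$, where

$$I_1=\sum_i\xi_i^2\,\mathbb E(1+T_i)^{-1},\qquad I_2=\sum_i\xi_i\,\mathbb E(1+T_i)^{-2}.$$

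Put $\Xi=\sum_i\xi_i$, $\Lambda(u)=\prod_j\xi_j/(\xi_j+u)$ and $J_k=\int_0^\infty u^ke^{-u}\Lambda(u)du$. From $\mathbb Ee^{-uT_i}=\Lambda(u)(\xi_i+u)/\xi_i$ one obtains

$$I_1\ge\Xi J_1,\qquad I_2=\Xi J_1+nJ_2 .$$

Integrating the derivative of $u^3e^{-u}\Lambda(u)$, and using $u/(\xi+u)\ge1-\xi/u$, gives

$$0=\int_0^\infty u^2e^{-u}\Lambda(u)\Big(3-u-\sum_j\frac u{\xi_j+u}\Big)du\le(3-n)J_2+\Xi J_1 .$$

For $n\ge4$ this implies $nJ_2\le4\Xi J_1$. Hence $I_2\le5I_1$, and (4.2) follows.

Now let $n\le3$, and suppose that $\alpha_i=P_i+h_i$ defines a member of $\mathcal D_w^n$ whose risk nowhere exceeds that of the P-values. Write $|y|=\sum_jy_j$, and let $0<\xi\le1$. Comparing the risks when all rates equal $\xi$ gives

$$\sum_i\int(h_i^2+2e^{-y_i}h_i)e^{-\xi|y|}dy\le0 .$$

Weak unbiasedness gives $\int h_ie^{-y_i}e^{\xi y_i}e^{-\xi|y|}dy=0$. With $k_i=e^{-y_i}(e^{\xi y_i}-1)$, these combine into

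$$E(\xi):=\sum_i\int h_i^2e^{-\xi|y|}dy\le2\sum_i\int h_ik_ie^{-\xi|y|}dy.\tag{4.3}$$

Since $e^z-1\le ze^z$,

$$\int k_i^2e^{-\xi|y|}dy\le\xi^{3-n}\int_0^\infty z^2e^{-(2-\xi)z}dz\le2 .$$

Cauchy–Schwarz yields $E(\xi)\le8n$. Letting $\xi\downarrow0$ shows that $h_i\in L^2(\mathbb R_+^n)$. The functions $k_ie^{-\xi|y|}$ are bounded in $L^2(\mathbb R_+^n)$ and tend pointwise to zero, so they tend weakly to zero. Hence the right-hand side of (4.3) tends to zero, and $h_i=0$ almost everywhere. ∎

**Problem 2, $v=2$** Here no such phenomenon occurs, as can be shown by the method of Blyth [4].

**Theorem 4.3** *In Problem 2 with $v=2$, the P-values are admissible within $\mathcal D_w^n$ for every $n$.*

**Proof.** Put $m_T(x)=\frac12e^{-x/2}\int_0^Tp_t(x)dt$. Then $\int m_T\,dx=T$, and (1.1) shows that $m_T\uparrow1$ as $T\to\infty$. Since $\int e^{-x/2}p_t\,d\mu=\frac12e^{-t/4}$,

$$\int e^{-x/2}(1-m_T(x))dx=2e^{-T/4}.$$

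Let $\alpha_i=P_i+h_i$ be weakly unbiased and nowhere worse than the P-values. Integrate the risk inequality over $\theta\in[0,T]^n$. Weak unbiasedness gives $\int h_ie^{-x_i/2}\prod_{j\ne i}m_T(x_j)dx=0$, and therefore

$$\sum_i\int h_i^2\prod_jm_T(x_j)dx\le2\sum_i\int h_ie^{-x_i/2}(1-m_T(x_i))\prod_{j\ne i}m_T(x_j)dx\le4nT^{n-1}e^{-T/4}.$$

Letting $T\to\infty$ shows that $h_i=0$ almost everywhere. ∎

**Domination with optimal regret** The gains established above can be far smaller than the regret bound of Section 3. The estimated transformation will therefore be used only after it has passed a test on separate observations. Such a test is possible because of (1.2).

**Proof of Theorem 1.1(iv).** For $n<6$ take the procedure of Lemma 4.1 or Theorem 4.2, whose regret is at most $1$. Let $n\ge6$, and let $b_1\ge b_2\ge\dots\ge b_n>0$ be the ordered values of the $\mathbb EP_i^2$.

*A default procedure.* There are a symmetric monotone procedure $\beta^\circ$ and a constant $\gamma=\gamma(v)\in(0,1]$ such that, for all $\theta$,

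$$|\beta_i^\circ-P_i|\le\frac1{2n},\qquad\sum_i\mathbb E\big(P_i^2-(\beta_i^\circ)^2\big)\ge\gamma n^{-5}b_1^2b_4 .\tag{4.4}$$

If $v\ne2$, mix $P_i$ with $\psi^\circ(X_i)$, giving weight $1/(2n)$ to the latter, and use convexity.

In Problem 1 with $v=2$, apply (4.1) within a set of four indices and keep the P-values elsewhere. Average over all such sets, and mix the result with the P-values in the same way. Every set has a positive gain. By (4.2) and Jensen's inequality, the set with the four largest rates $\xi_{(1)}\ge\dots\ge\xi_{(4)}$ has gain at least $\xi_{(1)}^2\xi_{(4)}/3072$. Since $\mathbb EP_i^2=\xi_i/(\xi_i+2)\le\xi_i$, convexity gives (4.4).

*The procedure.* Use the groups $(A,V,B)$ of Section 3. For $j\in N=V\cup B$, put $e_j=P_j-\psi_A(X_j)$ and $\delta_j=P_j^2-\psi_A(X_j)^2$, so that $|\delta_j|\le2|e_j|$. Define

$$U=\sum_{j\in V}\big(\delta_j-\tfrac14e_j^2\big),\qquad W=\sum_{j\in B}\delta_j,\qquad\tau=1+80\log(6n^{12}/\gamma).$$

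For $i\in B$, put $\alpha_i=\psi_A(X_i)$ if $U>\tau$, and $\alpha_i=\beta_i^\circ$ otherwise. Neither $U$ nor $\psi_A$ involves $X_i$, so $\alpha$ is monotone. Let $Q$ be its average over all assignments. By Jensen's inequality, it suffices to bound the risk of the randomized procedure $\alpha$.

*Regret.* By (4.4),

$$\sum_{i\in B}\alpha_i^2-\sum_{i\in B}\psi_A(X_i)^2\le1+W1\{U\le\tau\}\le1+4\tau+(W-4U)_+ .\tag{4.5}$$

Condition on $A$ and on the observations in $A$. Put $\Delta=\sum_{j\in N}\mathbb E\delta_j$ and $\sigma=\sum_{j\in N}\mathbb Ee_j^2$. By (2.1),

$$\sigma\le2|N|\big(S(f_N,P)+S(f_N,\psi_A)\big)=2\Delta+4Z .$$

The variable $W-4U$ is a sum of independent terms, the $j$th of which is bounded in absolute value by $9|e_j|$. Its variance is therefore at most $81\sigma$, and its mean is $(\sigma-3\Delta)/2\le3Z-\sigma/4$. The inequality $(z-\sigma/4)_+\le z^2/\sigma$ gives

$$\mathbb E(W-4U)_+\le3Z+81,$$

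the case $\sigma=0$ being trivial. Together with (3.4), (4.5) and Lemma 3.2, this shows that $nS_n(\theta,Q)=O(\log n)$.

*Domination.* Let $\mathcal E=\{U>\tau,\ W<1\}$. The first inequality in (4.4) implies

$$\sum_{i\in B}\big(\alpha_i^2-(\beta^\circ_i)^2\big)\le1\{U>\tau\}\min(n,1-W)\le n1_{\mathcal E}.$$

Two bounds for $\Pr(\mathcal E)$ will be combined.

First, condition on $A$ and on all observations. Then $(U-W)/40$ is a sum of independent terms. The $j$th term takes the values $z_1=(\delta_j-e_j^2/4)/40$ and $z_2=-\delta_j/40$ with probability $\frac12$ each. Here $z_1+z_2=-e_j^2/160$ and $z_1^2+z_2^2\le e_j^2/160$. As $e^z\le1+z+z^2$ for $|z|\le1$, it follows that $\mathbb Ee^{(U-W)/40}\le1$. Hence

$$\Pr(\mathcal E)\le e^{-(\tau-1)/40}.$$

Second, $U>\tau$ implies $\sum_jP_j^2>6$, so at least six of the $P_j^2$ exceed $1/n$. Independence, Markov's inequality and a union bound give

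$$\Pr(\mathcal E)\le n^{12}b_1\cdots b_6\le n^{12}b_1^4b_4^2 .$$

Taking the geometric mean of the two bounds, one obtains

$$3n\Pr(\mathcal E)\le\tfrac12\gamma n^{-5}b_1^2b_4 .$$

Thus the three groups together lose at most half of the gain guaranteed by (4.4). The risk of $Q$ is therefore strictly smaller than that of the P-values. ∎

**Recapitulation** The conflict described by Berger–Sellke [3] raises the question which transformation of the P-value should be reported. For many independent tests in Problems 1 and 2, under squared error loss and weak unbiasedness, the data supply the answer. It is the truncated Bayes factor $(c/f)\wedge1$, with $f$ estimated from the other tests and $c$ determined by unbiasedness. The proportion of true hypotheses is never needed. The worst-case cost of learning $f$, summed over all $n$ hypotheses, has exact order $\log n$.

The constants obtained are large, and the sharp constant has not been determined. It also remains open whether $\varepsilon_n$ in Theorem 3.3 can be taken of order $\log n/n$.
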